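# Binary Prediction with Finitely Many States: Exact Asymptotic Regret for Every Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+o(1)$, the least regret per round with which a deterministic $K$-state machine can predict an arbitrary binary sequence. One formula covers every bounded loss as well as the log loss. It integrates a *state density*, which measures how well each action can be justified by a fraction with a small denominator. For the square and log losses, where Meron and Feder left a gap between $K^{-4/5}$ and $K^{-2/3}$, we obtain the rate $K^{-4/5}$ together with its leading constant, an average over random planar lattices. For cost-sensitive classification, we show that the rate depends on the arithmetic of the costs. It is $K^{-1}$ when their ratio is rational, it is $K^{-2/3+o(1)}$ for almost every ratio, and for some ratios it has no exponent at all.

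## 1 Introduction

Sequential prediction is a basic problem of online learning. A learner sees a sequence one symbol at a time, acts before each symbol, and tries to do nearly as well as the best fixed action in hindsight. Standard algorithms drive the average regret to zero on every sequence (Cesa-Bianchi and Lugosi, 2006), but they store counts or weights whose precision grows with time. A compressor or branch predictor that runs indefinitely in fixed memory is a finite-state machine, and its regret does not vanish.

Meron and Feder (2004) studied how small the regret can be with $K$ states. For binary sequences and deterministic machines, they found the optimal value $1/(2K)$ under the Hamming loss. Under the square and log losses, they proved an upper bound of order $K^{-2/3}$ and a lower bound of order $K^{-4/5}$. We know of no published improvement of either exponent.

In this paper, we solve the binary problem to first order for a general loss. We show that an asymptotically optimal machine can be built from counters, each of which sums the residuals $x_t-r$ for a fixed fraction $r$. A small denominator saves states, while a poorly matched fraction adds regret. Optimizing this tradeoff separately at each action, and then integrating over actions, gives the number of states needed.

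We make three contributions. (1) We prove a lower bound with the exact leading constant, by aiming an adversary at a point where the machine's outputs are sparse at all relevant scales. (2) We construct a matching machine, whose rounding errors cannot be exploited. (3) We evaluate the resulting formula for smooth losses and for cost-sensitive classification.

## 2 Finite-State Predictors

An action is described by its two losses, one for each outcome $x\in\{0,1\}$. We allow mixtures of actions, discard dominated actions, and index the rest by the difference $y$ of their two losses. A *loss* is therefore given by a closed interval $Y\subseteq\mathbb R$ with nonempty interior and a convex function $A:Y\to\mathbb R$, through
$$\ell(y,x)=A(y)-xy .$$
We require that $\ell(\cdot,0)$ is strictly increasing, $\ell(\cdot,1)$ is strictly decreasing, and both are nonnegative. The Hamming and square losses have $Y=[-1,1]$, with $A(y)=(1+y)/2$ and $A(y)=(1+y)^2/4$, respectively. The log loss, in nats, has $Y=\mathbb R$ and $A(y)=\log(1+e^y)$.

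For $r\in[0,1]$, define
$$\ell(y,r)=A(y)-ry,\qquad H(r)=\inf_{y\in Y}\ell(y,r),\qquad D(r,y)=\ell(y,r)-H(r).$$
Thus $D(r,y)$ is the regret of action $y$ when ones have frequency $r$. At an interior point $y$, we write $\theta(y)\in(0,1)$ for the right derivative of $A$, and $\sigma(y)=\theta(y)(1-\theta(y))$. Note that $D(\theta(y),y)=0$.

A loss is *bounded* if $Y$ is bounded. It is *smooth* if $H$ is twice continuously differentiable on $(0,1)$, the curvature $w=-H''/2$ is positive, and $r(1-r)w(r)$ is bounded. The square and log losses are smooth.

A $K$-state machine has an initial state, an output in $Y$ for each state, and a deterministic, time-invariant rule that maps the current state and symbol to the next state. If $y_t$ is its output before it sees $x_t$, its *regret* is
$$\limsup_{T\to\infty}\ \max_{x\in\{0,1\}^T}\Big[\frac1T\sum_{t=1}^T\ell(y_t,x_t)-H\Big(\frac1T\sum_{t=1}^Tx_t\Big)\Big].$$
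We denote by $R^*(K)$ the infimum of the regret over $K$-state machines, and by $K^*(R)$ the least number of states of a machine with regret at most $R$.

The regret of a cycle in the state graph is its average loss minus $H(r)$, where $r$ is its frequency of ones. We use the following standard fact (see Dar and Feder, 2014, Theorem 1), which we prove for our losses in Appendix A.

**Lemma 2.1 (Cycles).** *The regret of a machine is the largest regret of a reachable simple cycle.*

### 2.1 A Single Counter

We first examine a machine that stores a *height* $h$ and updates it by $h\leftarrow h+x-r$. We call $r$ the *anchor*. Let $g:\mathbb R\to Y$ be continuous and nondecreasing, with antiderivative $G$. For a comparator $z\in Y$, let $\Phi_z(h)=G(h)-zh$.

**Lemma 2.2 (One Step).** *Let $r\in[0,1]$ and $y=G(h+1-r)-G(h-r)$. If $g$ is $\eta$-Lipschitz on $[h-r,h+1-r]$, then for both values of $x$,*
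$$\ell(y,x)-\ell(z,x)+\Phi_z(h+x-r)-\Phi_z(h)\ \le\ \ell(y,r)-\ell(z,r)+\tfrac12\eta\, r(1-r).$$

The right side is at most $D(r,y)+\eta r(1-r)/2$. Regret $R$ therefore permits the slope $\eta=2(R-D(r,y))/(r(1-r))$. If $r=a/q$, the height stays in $\frac1q\mathbb Z$, so the counter uses $q/\eta$ states per unit length of $Y$. The next section shows that no machine does asymptotically better than the best such counter at each point.

## 3 The State Density

**Definition 3.1 (State Density).** For $R>0$, let
$$\kappa_R(y)=\inf\Big\{\frac{q\,r(1-r)}{2\,(R-D(r,y))}\ :\ r=\frac aq\in[0,1],\ D(r,y)<R\Big\},\qquad N(R)=\int_Y\kappa_R(y)\,dy,$$
where $a\ge0$ and $q\ge1$ are integers.

The density vanishes outside the compact interval
$$Y_R=\{y:\ D(0,y)\ge R,\ D(1,y)\ge R\}.$$
We can now state our main result.

**Theorem 3.2.** *Fix a bounded or smooth loss and $\delta\in(0,1)$. For all sufficiently small $R$,*
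$$N((1+\delta)R)\ \le\ K^*(R)\ \le\ N((1-\delta)R).$$
*Consequently, as $K\to\infty$,*
$$R^*(K)=(1+o(1))\,\inf\{R:\ N(R)\le K\}.$$

Appendix B derives the theorem from the bounds in the next two sections.

**The Hamming Loss.** Here $D(1/2,y)=0$ for every $y$. The anchor $1/2$ gives density $1/(4R)$ on an interval of length $2$, and $N(R)\sim1/(2R)$. This agrees with the value $1/(2K)$ of Meron and Feder.

## 4 Threshold Sequences at Sparse Points

Following Meron and Feder, we attack a machine with *threshold sequences*. The adversary fixes $\beta\in Y$ and sends a one exactly when the output is below $\beta$. This drives the machine into a simple cycle, and each state on the cycle incurs regret proportional to the distance of its output from $\beta$.

We do not know the length of the cycle before choosing $\beta$. To obtain the exact constant, we need a threshold that works for all relevant lengths at once.

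**Lemma 4.1 (Sparse Point).** *Consider a finite multiset of reals, $n$ of which lie in an interval $J=[\alpha,\alpha+|J|)$. Let $Q\ge1$ be an integer and $s=|J|/(n+2Q)$. There is $\beta\in J$, outside the multiset, such that any $b$ elements on the same side of $\beta$ have total distance at least $\frac s2\, b\min\{b,Q\}$ from $\beta$.*

We apply the lemma on intervals where $\theta$ is nearly constant. From here on, fix $\gamma\in(0,1/20]$.

**Definition 4.2.** Let $y$ be an interior point and $L=R/(\gamma^2\sigma(y))$. We call $y$ *regular* if $[y-L,y+L]$ lies in the interior of $Y$, and $|\theta(y')-\theta(y)|\le\gamma^2\sigma(y)$ on this interval. We denote by $Z_R$ the set of points of $Y_R$ that are not regular.

**Proposition 4.3 (Lower Bound).** *For every loss and every $R>0$,*
$$N((1+4\gamma)R)\ \le\ (1+14\gamma)K^*(R)+\frac{4|Z_R|}{\gamma^3R}.$$

Both results are proved in Appendix C. We turn next to a matching machine.

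## 5 Switching Between Counters

The best anchor changes with the output, so a good machine must switch between counters. This raises two difficulties. First, we need a partition of $Y_R$ into cells on which one anchor is nearly optimal, with no smoothness assumption. Second, different counters use different lattices of heights. Every switch then rounds the height, and an adversary may try to accumulate these errors.

Throughout, $R$ is small enough that $Y_R$ has positive length, and $C_\gamma$ denotes a constant depending only on $\gamma$.

### 5.1 Choosing the Anchors

Let $I(y)=\{r\in[0,1]:D(r,y)\le R\}$. This is an interval, and we denote its length by $\varepsilon(y)$. Starting from $y_0=\min Y_R$, define
$$\varepsilon_j=\varepsilon(y_{j-1}),\qquad y_j=y_{j-1}+\gamma R/\varepsilon_j,\qquad \tau_j=\sigma(y_{j-1})+\varepsilon_j .$$
We stop at the first $n$ with $y_n\ge\max Y_R$. The *cells* are the intervals $J_j=[y_{j-1},y_j]$.

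**Lemma 5.1 (Anchors).** *The cells lie in $Y_{R/2}$. Each cell has a fraction $r_j=a_j/q_j\in(0,1)$, not necessarily reduced, such that $B_j:=R-\max_{J_j}D(r_j,\cdot)\ge\gamma R$ and*
$$\frac1{\gamma^2\tau_j}\le q_j\le\frac{C_\gamma}{\varepsilon_j},\qquad \frac{q_jr_j(1-r_j)}{2B_j}\le\inf_{J_j}\kappa_{(1-2\gamma)R}+\frac{C_\gamma}R .$$

### 5.2 Paying for Rounding

We build $g$ from alternating *ramps* and *plateaus*, starting at $v_0=0$. On ramp $j$, denoted $[v_{j-1},u_j]$, the function rises from $y_{j-1}$ to $y_j$ with slope
$$\eta_j=\frac{2B_j}{r_j(1-r_j)}.$$
For $j<n$, the ramp is followed by a plateau $[u_j,v_j]$ on which $g=y_j$. The plateau has length $m_j+8$, where
$$m_j=\Big\lceil\frac{2}{\varepsilon(y_j)\min\{q_j,q_{j+1}\}}\Big\rceil .$$
We set $g=y_0$ to the left of $0$ and $g=y_n$ to the right of $u_n$.

The machine changes counters only after crossing a plateau. Each rounding error $e$ then follows $m_j$ rounds with the same output, and acts as a shift of the anchor by $e/m_j$ in those rounds. We choose the direction of rounding so that the shifted anchor stays in $I(y_j)$.

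### 5.3 The Complete Machine

**Algorithm 1: Anchored Counters**

The state is a mode $j$ and a height $h\in\frac1{q_j}\mathbb Z$, initially $(1,0)$. In every round:

1. Set $r=r_j$, with two exceptions. Use $r=0$ if $j=1$ and $h\le-1$. Use $r=1$ if $j=n$ and $h\ge u_n+1$.
2. Output $G(h+1-r)-G(h-r)$, observe $x$, and set $h\leftarrow h+x-r$.
3. If $j<n$ and $h>v_j-3$, switch to mode $j+1$ across plateau $i=j$. Otherwise, if $j>1$ and $h<u_{j-1}+3$, switch to mode $j-1$ across plateau $i=j-1$.
4. After a switch, round $h$ to the lattice of the new mode. Round down if $r$ is at most the midpoint of $I(y_i)$, and round up otherwise.

**Proposition 5.2 (Upper Bound).** *Algorithm 1 has regret at most $R$, and its number of states is at most*
$$(1+64\gamma)\,N((1-2\gamma)R)+C_\gamma|Y_{R/2}|/R .$$

For a bounded loss, the second term is negligible whenever $RN(R)\to\infty$. To describe the remaining case, let $\operatorname{den}(\theta)$ be the reduced denominator of $\theta$, with $\operatorname{den}(\theta)=\infty$ for irrational $\theta$. Define
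$$f(y)=\tfrac12\operatorname{den}(\theta(y))\,\sigma(y),\qquad c_\ell=\int_Yf(y)\,dy\in(0,\infty].$$
Lemma A.1 shows that $RN(R)\to c_\ell$. When this limit is finite, most plateaus can be removed.

**Proposition 5.3 (Rational Slopes).** *If the loss is bounded and $c_\ell<\infty$, then $\limsup_{R\to0}RK^*(R)\le c_\ell$.*

The proofs for this section are given in Appendix D.

## 6 Rates for Common Losses

We now evaluate the formula. The calculations are in Appendix E.

**Smooth Losses.** For a lattice $\Lambda\subset\mathbb R^2$ of covolume one, let
$$F(\Lambda)=\min\Big\{\frac{u^3}{u^2-v^2}\ :\ (u,v)\in\Lambda,\ u>|v|\Big\}.$$
Let $C_\star$ be the mean of $F$ under the $\mathrm{SL}_2(\mathbb R)$-invariant probability measure on such lattices.

**Corollary 6.1.** *The constant $C_\star$ is positive and finite. For every smooth loss,*
$$R^*(K)\sim\Big(C_\star\int_0^1 r(1-r)\,w(r)^{5/4}\,dr\Big)^{4/5}K^{-4/5}.$$
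*The leading constant is $(C_\star/6)^{4/5}$ for the square loss. For the log loss it is $\frac12\big(C_\star\mathrm B(\frac34,\frac34)\big)^{4/5}$, where $\mathrm B$ is the beta function.*

**Cost-Sensitive Classification.** Suppose that a false positive costs $c\in(0,1)$ and a false negative costs $1-c$. Then $A$ is affine with slope $c$ on an interval of length one. For irrational $c$, the *irrationality exponent* $\mu\in[2,\infty]$ is the supremum of those $\nu$ for which $|c-a/q|\le q^{-\nu}$ has infinitely many solutions.

**Corollary 6.2.** *If $c=a/q$ in lowest terms, then $R^*(K)\sim q\,c(1-c)/(2K)$. If $c$ is irrational with exponent $\mu$, then*
$$\liminf_{R\to0}\frac{\log K^*(R)}{\log(1/R)}=1+\frac1\mu,\qquad \limsup_{R\to0}\frac{\log K^*(R)}{\log(1/R)}=2-\frac1\mu .$$

Almost every $c$ has $\mu=2$, which gives $R^*(K)=K^{-2/3+o(1)}$. When $\mu>2$, the two limits differ and the regret has no exponent.

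## 7 Related Work

Learning with finitely many states goes back to Hellman and Cover (1970); Berg, Ordentlich and Shayevitz (2023) survey the stochastic theory. For individual sequences, the closest work is that of Meron and Feder (2004). The model, threshold sequences, and the link between cycle lengths and rational approximation are theirs. Their upper bound uses a quantized, exponentially decaying average. Ingber and Feder (2006) design machines with a small number of states. Dar and Feder (2014) prove that $K^{-2/3}$ is the optimal rate for the square loss on *real-valued* sequences, and observe hysteresis in small optimal machines. Corollary 6.1 shows that binary sequences are strictly easier.

Our representation of losses is the classical one of Savage (1971), and Lemma 2.2 is a variant of the usual potential argument for online learning (Cesa-Bianchi and Lugosi, 2006). Lemma 4.1 is a discrete instance of touching a convex function by a parabola, as in the Alexandrov–Bakelman–Pucci method.

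Chen and Haynes (2023) compute the mean least denominator in a short random interval. Marklof (2024) studies such quantities through random lattices. We use that approach to identify $C_\star$.

## 8 Discussion and Future Work

We characterized the first-order tradeoff between states and regret in binary prediction, for all bounded losses and a class of unbounded ones. The loss enters only through a local problem of rational approximation, which explains why nearly identical losses can require very different amounts of memory.

Our asymptotics are for a fixed loss, and we do not give a rate of convergence or a closed form for $C_\star$. Exact constants for larger alphabets appear to need a new idea. There the slope of $g$ becomes the Hessian of a convex function, which cannot be prescribed independently on different cells.

# Appendix

Appendix A collects basic facts, and Appendix B proves the main theorem. Appendices C and D prove the lower and upper bounds on which it rests. Appendix E evaluates $N(R)$; its two lemmas do not use the main theorem.

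## A Basic Facts

The function $H$ is nonnegative, concave and upper semicontinuous on $[0,1]$, hence continuous. So $D(\cdot,y)$ is convex and continuous, and it vanishes at $\theta(y)$. Contracting $I(y)$ toward $\theta(y)$ gives
$$|\{r:D(r,y)\le cR\}|\ge c\,\varepsilon(y)\qquad(0<c\le1).\tag{1}$$
In its second argument, $D(r,\cdot)$ is convex with right derivative $\theta(\cdot)-r$.

*Proof of Lemma 2.1.* Reaching a cycle and repeating it shows that the regret of the machine is at least that of the cycle. Conversely, erasing loops splits any run into simple cycles and fewer than $K$ other steps, whose loss is bounded. Suppose the run has length $T$ and frequency $\bar x$, and the cycles have lengths $q_i$ and frequencies $r_i$. Since $H$ is concave and nonnegative, $TH(\bar x)\ge\sum_iq_iH(r_i)$. Dividing by $T$ proves the claim. ∎

*Proof of Lemma 2.2.* For $x\in\{0,1\}$, we have $G(h+x-r)=G(h-r)+xy$. Substituting, the left side equals
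$$\ell(y,r)-\ell(z,r)+\big[rG(h+1-r)+(1-r)G(h-r)-G(h)\big].$$
Now apply $G(h+t)\le G(h)+g(h)t+\eta t^2/2$ at $t=1-r$ and at $t=-r$. ∎

**Lemma A.1.** *The integral $N(R)$ is finite, $N(cR)\le N(R)/c$ for $c\ge1$, and $\kappa_R\le f/R$ on the interior of $Y$. Moreover, $RN(R)\to c_\ell$ as $R\to0$.*

*Proof.* The density is finite and upper semicontinuous, so it is bounded on the compact set $Y_R$. The second claim follows from $cR-D\ge c(R-D)$. The third follows by taking $r=\theta(y)$ when it is rational.

Let $A$ be differentiable at $y$. Then $D(r,y)>0$ for $r\ne\theta(y)$, so $I(y)$ shrinks to $\theta(y)$ as $R\to0$. The fractions in $I(y)$ other than $\theta(y)$ have denominators tending to infinity, while $r(1-r)\to\sigma(y)>0$. Hence $R\kappa_R(y)\to f(y)$. Fatou's lemma and the bound $R\kappa_R\le f$ complete the proof. ∎

## B Proof of Theorem 3.2

Choose $\gamma$ small in terms of $\delta$.

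**Lower bound.** We claim that $|Z_R|/R=o(N((1+4\gamma)R))$. Every interior point at which $\theta$ is continuous is regular for all small $R$. For a bounded loss this gives $|Z_R|\to0$, and the claim follows because $c_\ell>0$. For a smooth loss, it follows from Lemma E.2.

Proposition 4.3 therefore gives $(1-\gamma)N((1+4\gamma)R)\le(1+14\gamma)K^*(R)$ for small $R$. By Lemma A.1,
$$N((1+\delta)R)\le\frac{1+4\gamma}{1+\delta}N((1+4\gamma)R)\le K^*(R).$$

**Upper bound.** Suppose the loss is smooth, or is bounded with $c_\ell=\infty$. By Lemma E.2 or Lemma A.1, respectively, $|Y_{R/2}|/R=o(N(R))$. For small $R$, Proposition 5.2 and Lemma A.1 then give
$$K^*(R)\le(1+65\gamma)N((1-2\gamma)R)\le N((1-\delta)R).$$
If the loss is bounded and $c_\ell<\infty$, use Proposition 5.3 and the limit $RN((1-\delta)R)\to c_\ell/(1-\delta)$.

**Inversion.** Let $\rho=\inf\{R:N(R)\le K\}$. By Lemma A.1, $\rho$ is positive and tends to zero as $K\to\infty$. For small $R$, the two bounds show that $K^*(R)\le K$ if $R>\rho/(1-\delta)$, and $K^*(R)>K$ if $R<\rho/(1+\delta)$. Thus $\rho/(1+\delta)\le R^*(K)\le\rho/(1-\delta)$ for large $K$. ∎

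## C Analysis of Threshold Sequences

### C.1 Proof of Proposition 4.3

Fix a machine with $K$ states and regret at most $R$. For a regular point $y$, let $J(y)=[y,y+\gamma L)$, with $L$ as in Definition 4.2. This interval has length $R/(\gamma\sigma(y))\ge4R/\gamma$.

Let $E$ be a compact set of regular points. Repeatedly take the least uncovered point $y$ of $E$ and add the interval $J(y)$. This covers $E$ by finitely many disjoint intervals. Summing Lemma C.1 below over them gives
$$\int_E\kappa_{(1+4\gamma)R}\le(1+14\gamma)K .$$
The regular points form a Borel set, so the same bound holds for the integral over all of them. Lemma C.2 bounds the integral over $Z_R$, and the density vanishes outside $Y_R$. ∎

We now prove the two lemmas.

**Lemma C.1 (Regular Points).** *Let $y$ be regular, and suppose that $n$ states have outputs in $J=J(y)$. Then $\int_J\kappa_{(1+4\gamma)R}\le(1+14\gamma)n$.*

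*Proof.* Write $\sigma=\sigma(y)$. Apply Lemma 4.1 to the outputs of all states, with $Q=\max\{1,\lceil3\gamma n\rceil\}$, to obtain $\beta$ and $s$. The threshold sequence at $\beta$ leads to a simple cycle. Suppose it has $a$ ones and $b$ zeros, and let $q=a+b$ and $r=a/q$. By Lemma 2.1,
$$\sum_{t\in\text{cycle}}\big[\ell(y_t,x_t)-\ell(\beta,x_t)\big]\le q\,(R-D(r,\beta)).$$

Put $\vartheta=\theta(\beta)$. By convexity, a term with $x_t=1$ is at least $(1-\vartheta)(\beta-y_t)$, and a term with $x_t=0$ is at least $\vartheta(y_t-\beta)$. The states on the cycle are distinct, so Lemma 4.1 bounds the sum from below by
$$\frac s2\min\Big\{1,\frac Qq\Big\}\big[(1-\vartheta)a^2+\vartheta b^2\big].$$
The bracket equals $\vartheta(1-\vartheta)q^2+((1-\vartheta)a-\vartheta b)^2$. Therefore,
$$R-D(r,\beta)\ \ge\ \frac s2\,\sigma(\beta)\min\{q,Q\}\ >\ 0.\tag{2}$$

Regularity gives $\sigma(\beta)\ge(1-\gamma^2)\sigma$. If $q\ge Q$, the middle expression in (2) would be at least
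$$\frac{(1-\gamma^2)R}{2\gamma}\cdot\frac{Q}{n+2Q}\ \ge\ \frac{3(1-\gamma^2)}{2(1+6\gamma)}R\ >\ R,$$
which is impossible. Hence $q<Q$. This forces $3\gamma n>1$, and so $Q\le6\gamma n$. Now (2) yields
$$(1+12\gamma)n\ \ge\ \frac{|J|}s\ \ge\ |J|\,\frac{q\,\sigma(\beta)}{2(R-D(r,\beta))}.\tag{3}$$

Next, $|r-\theta(y)|\le3\gamma^2\sigma$. Otherwise the slope of $\ell(\cdot,r)$ on $[y-L,y+L]$ would have constant sign and magnitude above $2\gamma^2\sigma$. Moving a distance $L/2$ from $\beta$ would then lower $\ell(\cdot,r)$ by more than $R$, contradicting (2).

It follows that $r(1-r)\le(1+\gamma)\sigma(\beta)$, and that $D(r,\cdot)$ varies by at most $4\gamma^2\sigma|J|=4\gamma R$ on $J$. Thus, for every $y'\in J$,
$$\kappa_{(1+4\gamma)R}(y')\le\frac{(1+\gamma)\,q\,\sigma(\beta)}{2(R-D(r,\beta))}.$$
Integrate over $J$, and use (3) together with $(1+\gamma)(1+12\gamma)\le1+14\gamma$. ∎

**Lemma C.2 (Other Points).** *If $y\in Z_R$, then $\kappa_R(y)\le4/(\gamma^3R)$.*

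*Proof.* Write $\theta=\theta(y)$ and $\sigma=\sigma(y)$. Suppose regularity fails to the right of $y$; the other case is symmetric. Then either $y+L$ is not an interior point of $Y$, or $\theta(y+L)>\theta+\gamma^2\sigma$.

For $r\in[\theta,\theta+\gamma^3\sigma]$, the function $\ell(\cdot,r)$ therefore attains its minimum in $[y,y+L]\cap Y$. Its slope there is at least $-\gamma^3\sigma$, so $D(r,y)\le\gamma R$. This range of $r$ contains a fraction with denominator $q=\lceil1/(\gamma^3\sigma)\rceil$. Since $r(1-r)\le2\sigma$, that fraction has $q\,r(1-r)\le4/\gamma^3$. ∎

### C.2 Proof of Lemma 4.1

Sort the multiset as $p_1\le\dots\le p_K$, and let $i_0$ be the number of elements below $\alpha$. Define
$$z_j=\alpha+s\,(j-i_0+Q-\tfrac12),\qquad S(i)=\sum_{j=1}^i(p_j-z_j).$$
For $i_0-Q<j\le i_0+n+Q$, the point $z_j$ lies inside $J$. In this range, $p_j-z_j$ is negative if $j\le i_0$ and positive if $j>i_0+n$. So a minimizer $i$ of $S$ over the integers in $[i_0-Q,\,i_0+n+Q]\cap[0,K]$ satisfies $i_0\le i\le i_0+n$.

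Set $\beta=z_i+s/2\in J$. For $1\le b\le Q$, the inequalities $S(i\pm b)\ge S(i)$ read
$$\sum_{j=1}^b(p_{i+j}-\beta)\ge\frac{sb^2}2,\qquad \sum_{j=1}^b(\beta-p_{i+1-j})\ge\frac{sb^2}2,$$
whenever the indices exist. Taking $b=1$ shows that $\beta$ strictly separates the first $i$ elements from the rest. The sums are therefore over the $b$ nearest elements on each side, which proves the claim for $b\le Q$. For $b>Q$, the average distance of the $b$ nearest elements is at least that of the $Q$ nearest, which is at least $sQ/2$. ∎

## D Analysis of Anchored Counters

### D.1 Proof of Proposition 5.2

**Reachable heights.** A step moves the height by at most one, and rounding moves it by less than one. So the machine enters mode $j$ at a height in $(v_{j-1}-4,\,u_j+4)$. While in that mode, its height lies in $[u_{j-1}+3,\,v_j-3]$. The lower limit is replaced by $-2$ when $j=1$, and the upper limit by $u_n+2$ when $j=n$.

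**Regret.** Fix $z\in Y$. Define the *charge* of a round as the left side of Lemma 2.2, and the charge of a rounding as the change it causes in $\Phi_z$.

In a round with anchor $r_j$, the interval $[h-r_j,h+1-r_j]$ meets no ramp other than ramp $j$. The output thus lies in $J_j$, and the charge is at most $\max_{J_j}D(r_j,\cdot)+B_j=R$. In a round with anchor $0$ or $1$, the function $g$ is constant on the corresponding interval. The charge is then at most $D(0,y_0)$ or $D(1,y_n)$, and both are at most $R$.

Consider a switch across plateau $i$, made from a mode with anchor $r$. By the bound on entry heights, the machine has spent at least $m_i$ rounds in that mode since last entering it. The last $m_i$ of them start at heights in $[u_i+3,v_i-3]$. Each has output $y_i$ and, by Lemma 2.2 with $\eta=0$, charge at most $\ell(y_i,r)-\ell(z,r)$.

The rounding replaces $h$ by $h-e$ within the plateau, so its charge is $e(z-y_i)$. The function $r\mapsto\ell(y_i,r)-\ell(z,r)$ is affine with slope $z-y_i$. Hence these rounds and the rounding have total charge at most
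$$m_i\big[\ell(y_i,\bar r)-\ell(z,\bar r)\big],\qquad \bar r=r+e/m_i .$$
We have $r\in I(y_i)$ and $|e|/m_i\le\varepsilon(y_i)/2$. By the rounding rule, $e\ge0$ when $r$ is in the lower half of $I(y_i)$, and $e\le0$ otherwise. Therefore $\bar r\in I(y_i)$, and the total charge is at most $m_iR$.

Different switches use disjoint sets of rounds. Summing all charges, the loss in $T$ rounds exceeds that of $z$ by at most $RT$ plus the range of $\Phi_z$ over reachable heights. Apply this to a reachable cycle repeated indefinitely, and then take the infimum over $z$. Every such cycle has regret at most $R$, and Lemma 2.1 gives the same bound for the machine.

**States.** Ramp $j$ contains at most $P_j+1$ points of $\frac1{q_j}\mathbb Z$, where
$$P_j=|J_j|\,\frac{q_jr_j(1-r_j)}{2B_j}\ \ge\ \frac{\gamma\,q_jr_j(1-r_j)}{2\varepsilon_j}.$$
Suppose that $q_i\ge M/\tau_i$ for all $i$, with $M\ge1/2$. By Lemma D.1 below, a plateau next to ramp $j$ has length at most $9+16\tau_j/(M\varepsilon_j)$. Also, $\tau_j\le r_j(1-r_j)+2\varepsilon_j$, because $r_j\in I(y_{j-1})$. So the number of points of $\frac1{q_j}\mathbb Z$ on that plateau is at most
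$$\frac{32P_j}{M\gamma}+74q_j.\tag{4}$$
The same bound covers the two end margins.

By Lemma 5.1 we may take $M=\gamma^{-2}$. Mode $j$ then has at most $(1+64\gamma)P_j+149q_j$ states. The same lemma gives
$$P_j\le\int_{J_j}\kappa_{(1-2\gamma)R}+C_\gamma\frac{|J_j|}R,\qquad q_j\le C_\gamma\frac{|J_j|}R.\tag{5}$$
Summing over the cells, which lie in $Y_{R/2}$, completes the proof. ∎

### D.2 Cells and Anchors

**Lemma D.1 (Slow Variation).** *Each cell $J_j$ lies in $Y_{R/2}$. Writing $I=I(y_{j-1})$, the following hold for every $y\in J_j$.*

1. *We have $\theta(y)\in I$. For $r\in I$, the function $D(r,\cdot)$ varies by at most $\gamma R$ on $J_j$.*
2. *If $D(r,y)<(1-\gamma)R$, then $r$ is in the interior of $I$.*
3. *We have $\varepsilon_j/2\le\varepsilon(y)\le2\varepsilon_j$.*

*Moreover, $\tau_j$ and $\tau_{j+1}$ are within a factor of $4$ of each other.*

*Proof.* Write $I=[r_-,r_+]$. Since $y_{j-1}\in Y_R$, we have $D(r_\pm,y_{j-1})=R$. The function $\ell(\cdot,r_+)$ is nonincreasing up to $y_{j-1}$, and has slope at least $-\varepsilon_j$ afterward. Its infimum lies $R$ below its value at $y_{j-1}$. It must therefore be defined and strictly decreasing on $[y_{j-1},\,y_{j-1}+R/\varepsilon_j)$. Thus $\theta(y)\in I$ on $J_j$. For $r\in I$, the slope of $D(r,\cdot)$ on $J_j$ is then at most $\varepsilon_j$ in magnitude. This proves part 1.

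In particular, $D(r_\pm,y)\ge(1-\gamma)R$. The convex function $D(\cdot,y)$ vanishes at a point of $I$, so it is at least $(1-\gamma)R$ outside the interior of $I$. This proves part 2 and the inclusion $J_j\subseteq Y_{R/2}$.

Parts 1 and 2 give $\{r:D(r,y_{j-1})\le R/2\}\subseteq I(y)$ and $\{r:D(r,y)\le R/2\}\subseteq I$. Part 3 follows from (1). The last claim follows from part 3 and $|\sigma(y_j)-\sigma(y_{j-1})|\le\varepsilon_j$. ∎

*Proof of Lemma 5.1.* The inclusion is part of Lemma D.1. Let $R'=(1-2\gamma)R$. Choose $y\in J_j$ and $r=a/q$ with $D(r,y)<R'$ and
$$k:=\frac{q\,r(1-r)}{2(R'-D(r,y))}\le\inf_{J_j}\kappa_{R'}+\frac1R .$$
By Lemma D.1, $r$ is in the interior of $I(y_{j-1})$, and
$$R-\max_{J_j}D(r,\cdot)\ge R'-D(r,y)+\gamma R .$$
So this fraction has $B_j\ge\gamma R$ and density at most $k$. It remains to adjust its denominator.

Let $Q=\lceil1/(\gamma\varepsilon_j)\rceil$, and suppose that $q>Q$. By (1), there is a multiple $r'$ of $1/Q$ with $D(r',y_{j-1})\le\gamma R$, and we use it instead. It lies in $(0,1)$ and has $B_j\ge R'$. Moreover,
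$$Q\,r'(1-r')\le q\,r(1-r)+Q\varepsilon_j,$$
so its density is at most $k+C_\gamma/R$.

If the denominator is now below $1/(\gamma^2\tau_j)$, multiply the numerator and denominator by the least integer that makes it reach this value. The new denominator is at most $2/(\gamma^2\tau_j)\le2/(\gamma^2\varepsilon_j)$. Since $r_j(1-r_j)\le\tau_j$, the new density is at most $1/(\gamma^3R)$. ∎

### D.3 Proof of Proposition 5.3

Since $c_\ell<\infty$, the monotone function $\theta$ is rational almost everywhere. So, up to a null set, $Y$ is a countable union of maximal intervals on which $A$ is affine with rational slope. Fix $\zeta>0$, and choose finitely many of these intervals that cover all of $Y$ except for measure $\zeta$.

Call a cell *flat* if it lies in a chosen interval. For a flat cell, use the slope of $A$, in lowest terms, as the anchor, so that $B_j=R$. Merge the flat cells of each chosen interval into one mode with a single ramp. Treat all other cells, and the remaining plateaus, as before. The regret argument of Appendix D.1 applies unchanged.

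Let $E$ be the union of the cells that are not flat, the cells containing an endpoint of a chosen interval, and the neighbors of these cells. Every remaining plateau lies between two cells in $E$. Every fraction in $(0,1)$ satisfies $q\,r(1-r)\ge1/2$, so (4) holds with $M=1/2$. A flat cell has $P_j=\int_{J_j}f/R$. The other cells satisfy (5), where $\kappa_{(1-2\gamma)R}\le2f/R$. The number of states is therefore at most
$$\frac{c_\ell}R+\frac{C_\gamma}R\int_E(f+1)+O(1),\tag{6}$$
where the last term depends only on the chosen intervals.

It remains to bound $|E|$. Let $y$ be the right endpoint of a chosen interval with slope $r$. For small $t>0$, the function $\ell(\cdot,r+t)$ has a minimizer $z_t\ge y$. By maximality of the interval, $z_t\to y$ as $t\to0$. Hence
$$D(r+t,y)\le t(z_t-y)=o(t),$$
and so $\varepsilon(y)/R\to\infty$ as $R\to0$. Left endpoints are symmetric.

By part 3 of Lemma D.1, a cell containing such an endpoint has length $o(1)$, and neighboring cells have lengths within a factor of $2$. Thus $|E|\le5\zeta+o(1)$. Multiply (6) by $R$, let $R\to0$, and then let $\zeta\to0$, using the integrability of $f$. ∎

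## E Evaluating the State Density

### E.1 Least Denominators

Let $d(\theta,\epsilon)$ be the least denominator of a fraction within $\epsilon$ of $\theta$, where $0<\epsilon<1$. Clearly $d(\theta,\epsilon)\le\lceil1/\epsilon\rceil$. For an integer $t\ge1$, Dirichlet's theorem gives a fraction $b/s$ with $s\le t$ and $|\theta-b/s|<1/(st)$. Hence
$$d(\theta,\epsilon)>t\quad\Longrightarrow\quad \Big|\theta-\frac bs\Big|<\frac1{st}\ \text{ for some fraction with } s<\frac1{\epsilon t}.\tag{7}$$

For fixed $s$, these values of $\theta$ occupy measure at most $(|J|+1/s)\cdot2/t$ in an interval $J$. Summing over $s$, and then over $t_0\le t<1/\epsilon$, gives
$$\int_J(d(\theta,\epsilon)-t_0)_+\,d\theta\le\frac{4|J|}{\epsilon t_0}+2\Big(1+\log\frac1\epsilon\Big)^2\tag{8}$$
for every integer $t_0\ge1$. Define
$$F_\epsilon(\theta)=\min\Big\{\frac{q}{1-(a/q-\theta)^2/\epsilon^2}\ :\ |a/q-\theta|<\epsilon\Big\}.$$

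**Lemma E.1.** *We have $0<C_\star<\infty$. For every fixed interval $J\subseteq[0,1]$, $\sqrt\epsilon\int_JF_\epsilon\to C_\star|J|$ as $\epsilon\to0$.*

*Proof.* We have $\sqrt\epsilon\,F_\epsilon(\theta)=F(\Lambda_{\theta,\epsilon})$, where
$$\Lambda_{\theta,\epsilon}=\big\{\big(q\sqrt\epsilon,\ (a-q\theta)/\sqrt\epsilon\big):\ (q,a)\in\mathbb Z^2\big\}.$$
We use the equidistribution of expanding horocycles (see Marklof and Strömbergsson, 2010, Section 5). It states that if $\theta$ is uniform on a fixed interval, then $\Lambda_{\theta,\epsilon}$ converges in law, as $\epsilon\to0$, to the invariant probability measure on lattices of covolume one.

Extend $u^3/(u^2-v^2)$ by $+\infty$ outside the cone $u>|v|$. The result is continuous away from the origin, as a map into $(0,\infty]$, and is at least $\max\{|u|,|v|\}$. Every lattice meets the cone. Hence $F$ is positive, finite and continuous, and $\sqrt\epsilon F_\epsilon$ converges in law to $F$.

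Finally, $F_\epsilon\le\frac43d(\cdot,\epsilon/2)$. Applying (8) with $t_0$ of order $k/\sqrt\epsilon$ gives
$$\limsup_{\epsilon\to0}\int_J(\sqrt\epsilon F_\epsilon-k)_+=O(1/k).$$
So the limit has a finite mean, and the means converge. ∎

### E.2 Smooth Losses

**Lemma E.2.** *For a smooth loss, $|Y_R|=O(\log(1/R))$ and*
$$N(R)\sim C_\star R^{-5/4}\int_0^1\theta(1-\theta)\,w(\theta)^{5/4}\,d\theta .$$

*Proof.* In this proof, constants may depend on the loss. The map $y=-H'(\theta)$ is a bijection from $(0,1)$ onto the interior of $Y$, with $dy=2w(\theta)\,d\theta$. Comparing curvatures with the log loss gives
$$D(r,y)=\int_\theta^r2w(t)(r-t)\,dt\ \le\ C\,\mathrm{KL}(r\,\|\,\theta)\ \le\ C\,\frac{(r-\theta)^2}{\theta(1-\theta)}.\tag{9}$$
Taking $r=0$ and $r=1$ shows that $cR\le\theta\le1-cR$ on $Y_R$, for some $c>0$. Integrating $2w$ over this range proves the first claim.

**Interior.** Let $J\subset(0,1)$ be a compact interval. Let $w_\pm$ and $\sigma_\pm$ be positive lower and upper bounds for $w(r)$ and $r(1-r)$ on a neighborhood of $J$. For small $R$ and $\theta\in J$, every $r$ with $D(r,y)<R$ lies in this neighborhood. There we have $w_-(r-\theta)^2\le D(r,y)\le w_+(r-\theta)^2$, so
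$$\frac{\sigma_-}{2R}F_{\sqrt{R/w_-}}(\theta)\ \le\ \kappa_R(y)\ \le\ \frac{\sigma_+}{2R}F_{\sqrt{R/w_+}}(\theta).$$
Partition $[\zeta,1-\zeta]$ into such intervals, apply Lemma E.1 to each, and then refine the partition. The contribution of this range to $R^{5/4}N(R)$ tends to
$$C_\star\int_\zeta^{1-\zeta}\theta(1-\theta)\,w(\theta)^{5/4}\,d\theta .$$

**Ends.** Consider $\theta\in[t,2t]$, where $cR/2\le t\le1/4$. Let $\epsilon=c'\sqrt{Rt}$, with $c'$ small enough that $\epsilon\le t$ and that, by (9), $D(r,y)\le R/2$ whenever $|r-\theta|\le\epsilon$. Then $\kappa_R(y)\le3t\,d(\theta,\epsilon)/R$, and $dy/d\theta\le C/t$. By (8) with $t_0=\lceil\epsilon^{-1/2}\rceil$, this range contributes
$$O\big(R^{-5/4}t^{3/4}+R^{-1}\log^2(1/R)\big)$$
to $N(R)$. Summing over dyadic $t$, the range $\theta\le\zeta$ contributes $O(\zeta^{3/4})+o(1)$ to $R^{5/4}N(R)$. The other end is symmetric. Letting $\zeta\to0$ completes the proof. ∎

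Corollary 6.1 follows from Lemmas E.1 and E.2 and Theorem 3.2. The square loss has $w=1$, and the log loss has $w(r)=1/(2r(1-r))$.

### E.3 Proof of Corollary 6.2

If $c=a/q$ in lowest terms, then $c_\ell=q\,c(1-c)/2$. The first claim follows from Lemma A.1 and Theorem 3.2.

Now let $c$ be irrational. Write $p=y+1-c\in[0,1]$ for the probability of predicting a one. Then $D(r,y)=(r-c)(1-p)$ for $r\ge c$, and $D(r,y)=(c-r)p$ for $r\le c$. Thus $D(r,y)\le|r-c|$ everywhere, and $D(r,y)\ge|r-c|/4$ when $p\in[1/4,3/4]$. For small $R$, this gives
$$\frac{c(1-c)}{8R}\,d(c,4R)\ \le\ N(R)\ \le\ \frac{d(c,R/2)}{4R}.$$
By Theorem 3.2, it suffices to show that $\log d(c,\epsilon)/\log(1/\epsilon)$ has lower limit $1/\mu$ and upper limit $1-1/\mu$. Both limits lie in $[0,1]$.

Let $\nu>\mu$ be finite. There is $k>0$ with $|c-b/s|\ge ks^{-\nu}$ for all fractions $b/s$, so $d(c,\epsilon)\ge(k/\epsilon)^{1/\nu}$. Applying (7) with $t=d(c,\epsilon)-1$ gives $kt<s^{\nu-1}<(\epsilon t)^{1-\nu}$. Hence $d(c,\epsilon)=O(\epsilon^{-(1-1/\nu)})$.

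Let $1<\nu<\mu$. Infinitely many fractions satisfy $\epsilon:=|c-b/s|\le s^{-\nu}$, and for these we have $d(c,\epsilon)\le\epsilon^{-1/\nu}$. Any fraction $a/q$ within $\epsilon/2$ of $c$ differs from $b/s$, so $1/(qs)\le3\epsilon/2$. Thus $d(c,\epsilon/2)\ge\frac23\epsilon^{-(1-1/\nu)}$.

Letting $\nu\to\mu$ gives both limits. When $\mu=\infty$, only the second argument is needed. ∎
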